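\documentclass[10pt,twocolumn,conference,final]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\Z}{{\mathbb Z}}

\begin{document}

\title{A Short Proof of the Factoring Hardness\\ of Wake-Up Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless nodes that sleep to save energy must still meet their neighbors
often enough. De Pellegrini, Gomez, Miorandi and Chlamtac stated that finding
periodic schedules under such energy and delay constraints is as hard as
integer factorization. Their argument concerns schedules with one active slot
per period. In that setting, we prove the theorem by two chains of
inequalities on a path of three nodes, with no appeal to the Chinese Remainder
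theorem or to any other result. The proof also corrects the original two-node
reduction, whose instances have no solution in the stated model. By separate
arguments, we show that the problem is NP-hard, whether one or several active
slots per period are allowed. Thus the theorem holds for both versions, while
a reduction in the opposite direction would imply NP = co-NP.
\end{abstract}

\section{Introduction}

A battery-powered radio lasts longer if it is switched off most of the time.
Two radios can exchange packets, however, only in slots when both are on.
Energy constraints therefore push wake-up periods up, whereas delay
constraints ask that the periods of adjacent nodes have a small common
multiple.

De Pellegrini, Gomez, Miorandi and Chlamtac~\cite{DGMC} formalized this
conflict as the {\tt WAKE-UP} problem. Their main
result~\cite[Thm.~3]{DGMC} is that {\tt WAKE-UP} is as hard as
{\tt INTEGER FACTORIZATION}: an efficient scheduler would yield an efficient
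factoring algorithm. Their abstract also describes the two problems as
equivalent, although no reduction is given in the other direction.

This note addresses the following questions: {\em How little is needed to
read a factor off a schedule? How small can the network be? Can a factoring
algorithm be turned into a scheduler?}

We obtain:
\begin{itemize}
\item a proof of the hardness theorem in a few lines, directly from the
definitions, for schedules with one active slot per period, which is the case
argued in~\cite{DGMC};
\item a closed-form solution of all two-node instances, so that the three
nodes we use are the fewest possible unless factoring takes polynomial time;
\item NP-hardness with one or with several active slots per period. This
extends the theorem to the latter case, and rules out the equivalence unless
NP = co-NP.
\end{itemize}

Earlier work is discussed in Sec.~\ref{sec:related}, and the model is recalled
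in Sec.~\ref{sec:model}. Sec.~\ref{sec:complexity} proves the hardness theorem
and then turns to the other two items. Sec.~\ref{sec:conclusions} concludes.
The NP-hardness proofs, on which the short proof does not depend, are in the
Appendix.

\section{Related Work}\label{sec:related}

The closest work is~\cite{DGMC} itself; we know of no other proof of its
theorem. To factor $R$, it sets both the energy and the delay bound of one
node to $R$, and reads a factor from the period of a neighbor. We keep this
idea. The analysis there invokes the Chinese Remainder theorem, shows by
contradiction that the two periods are not coprime, and passes from this to
divisibility. The last step is easily mended. The instance has a more serious
defect: it never admits a solution (see Remark~\ref{rem:original}).

Schulz and Telha~\cite{ST} proved that joint replenishment of two items is at
least as hard as factoring. They too fix one period at the number to be
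factored, and then study the minimizers of a cost function. For many items,
Cohen-Hillel and Yedidsion~\cite{CY} proved strong NP-hardness, representing a
Boolean variable by a pair of primes and a clause by a product of three
primes. We borrow that encoding in the Appendix.

NP-hardness is also known for minimizing end-to-end delay when all nodes have
the same period~\cite{LSKG}, and for polyamorous~\cite{GSW} and
pinwheel~\cite{KM} scheduling. The last two problems bound the gaps between
repetitions, as {\tt WAKE-UP} does, but their tasks compete for slots. Here a
node may meet all of its neighbors at once.

\subsection*{Main contributions}
In~\cite{DGMC}, a single link must force a period both to divide $R$ and to be
smaller than $R$. We give these two tasks to two different links. Each
conclusion then follows from one chain of inequalities, and the only
arithmetic fact used is that a positive multiple of $n$ is at least $n$. The
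same three-node path serves as the variable gadget in our NP-completeness
proof.

\section{System Model}\label{sec:model}

\begin{table}[t]\caption{Main symbols}\label{tab:notation}
\centering
\begin{tabular}{|l|l|}
\hline
{\it Symbol} & {\it Meaning}\\
\hline
$n_i$, $A_i$ & period and set of phases of node $i$\\
$W_i$ & slots in which node $i$ is awake\\
$L_i$, $U_i$ & energy and delay bounds of node $i$\\
$[r,s]$ & least common multiple of $r$ and $s$\\
\hline
\end{tabular}
\end{table}

We use the model of~\cite{DGMC}, with the symbols of
Table~\ref{tab:notation}. The network is a graph $G=(V,E)$, and time slots are
indexed by $\Z$. A {\em schedule} gives node $i$ an integer period $n_i\geq 1$
and a set of phases $A_i\subseteq\{0,\ldots,n_i-1\}$. The node is awake in the
slots $W_i=A_i+n_i\Z$, and its {\em duty cycle} is $|A_i|/n_i$. Nodes $i$ and
$j$ {\em meet} in the slots $W_i\cap W_j$.

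Each node has two positive integer bounds $(L_i,U_i)$. Its energy constraint
is
\begin{equation}\label{eq:energy}
n_i\geq L_i\,|A_i|.
\end{equation}
Its delay constraint is that, for every neighbor $j$ and all consecutive
meetings $x<x'$ of $i$ and $j$,
\begin{equation}\label{eq:delay}
x'-x\leq U_i .
\end{equation}
A link is thus subject to the delay bounds of both its ends.

\begin{defn}
A schedule is {\em tight} if all adjacent nodes meet and every node satisfies
(\ref{eq:energy}) and (\ref{eq:delay}). It is {\em strictly tight} if,
moreover, every node has exactly one phase.
\end{defn}

\begin{prob}[{\tt WAKE-UP}]
On input $G$ and the bounds $(L_i,U_i)$, return a strictly tight schedule or
report that there is none.
\end{prob}

This is the {\tt Strong WAKE-UP} problem of~\cite{DGMC}, in the version used
in the hardness argument there. Its other version asks only for a tight
schedule; we call it {\tt Multi-Phase WAKE-UP}.

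\subsection{Key Assumptions}
\begin{itemize}
\item Integers are written in binary. A reduction is a deterministic
polynomial time algorithm that may call a solver for the target problem.
\item It is assumed in~\cite{DGMC} that $U_i\geq L_j+1$ whenever $j$ is a
neighbor of $i$. We call such instances {\em admissible}. All instances built
by our reductions are admissible.
\end{itemize}

\section{Characterization of the Wake-Up Problem}\label{sec:complexity}

Two single-phase nodes that meet in slot $x$ also meet in slot $x+g$ exactly
when both periods divide $g$. Their meetings are therefore $[n_i,n_j]$ slots
apart, and phase $0$ at every node guarantees that they do meet. Hence the
$n_i$ are the periods of some strictly tight schedule if and only if
\begin{equation}\label{eq:lcm}
n_i\geq L_i,\qquad [n_i,n_j]\leq\min\{U_i,U_j\}
\end{equation}
for all $i\in V$ and $ij\in E$.

\begin{thm}\label{thm:main}
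{\tt INTEGER FACTORIZATION} reduces to {\tt WAKE-UP}, even on admissible
instances with three nodes.
\end{thm}

\begin{IEEEproof}
To factor $R\geq 4$, take the path with links $12$ and $23$ and with bounds
\[
\begin{array}{c|ccc}
i & 1 & 2 & 3\\ \hline
L_i & R & 2 & 2\\
U_i & R & R+1 & R-1
\end{array}
\]
This instance is admissible. By (\ref{eq:lcm}), every solution satisfies
\begin{align*}
R&\leq n_1\leq [n_1,n_2]\leq R,\\
2&\leq n_2\leq [n_2,n_3]\leq R-1.
\end{align*}
The first line shows that $n_2$ divides $R$, and the second that $1<n_2<R$.
Conversely, if $d$ divides $R$ and $1<d<R$, the periods $(R,d,d)$ satisfy
(\ref{eq:lcm}).

One call to the solver thus either splits $R$ or shows that it is prime.
Repeating on the two factors gives the prime factorization in fewer than
$2\log_2R$ calls.
\end{IEEEproof}

\begin{rem}
Like the reduction in~\cite{DGMC}, ours has a node with $L_i=U_i$. One more
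node avoids this. For odd $R\geq5$, take a star whose center has bounds
$(3,R+1)$ and whose leaves have bounds $(R-1,R)$, $(R,R+1)$ and $(2,R-1)$. The
period $n$ of the center satisfies $3\leq n<R$, divides $R-1$ or $R$, and
divides $R$ or $R+1$. It cannot divide both $R-1$ and $R+1$, so it divides
$R$. Conversely, given a divisor $1<d<R$, use period $d$ at the center and
periods $R,R,d$ at the leaves.
\end{rem}

\subsection{Two nodes versus three}

The third node cannot be spared, unless factoring itself takes polynomial
time.

\begin{prop}\label{prop:two}
Let $G$ be a single link, and put $L=\max\{L_1,L_2\}$ and
$U=\min\{U_1,U_2\}$. If $L\leq U$, then period $L$ and phase $0$ at both nodes
form a strictly tight schedule. If $L>U$, no tight schedule exists.
\end{prop}

\begin{IEEEproof}
The first claim follows from (\ref{eq:lcm}). In a tight schedule, each node
is awake at least once in any $U$ consecutive slots. Thus
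$1/U\leq |A_i|/n_i\leq 1/L_i$ for $i=1,2$.
\end{IEEEproof}

\begin{rem}\label{rem:original}
The instance in~\cite{DGMC} is a single link whose ends have bounds $(2,R-1)$
and $(R,R)$. Here $L=R>U$, so there is no tight schedule for any $R$. In the
schedule proposed there, meetings are $R$ slots apart, which violates
(\ref{eq:delay}) at the first node. The bound $R-1$ is in effect treated as a
cap on the period of that node alone, a kind of constraint that the model does
not offer. Our node $3$ imposes this cap within the model.
\end{rem}

\subsection{Hardness versus equivalence}

It remains to consider several phases per node, and the opposite reduction.
Both are handled by the next result, which is proved in the Appendix.

\begin{thm}\label{thm:np}
On admissible instances with arbitrarily many nodes:
\begin{enumerate}
\item[i.] deciding whether a strictly tight schedule exists is strongly
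NP-complete;
\item[ii.] deciding whether a tight schedule exists is NP-hard, even if all
bounds are at most $19$.
\end{enumerate}
\end{thm}

\begin{cor}
{\tt INTEGER FACTORIZATION} also reduces to {\tt Multi-Phase WAKE-UP}. Neither
version of {\tt WAKE-UP} reduces to {\tt INTEGER FACTORIZATION}, unless
NP = co-NP.
\end{cor}

\begin{IEEEproof}
Whether $R$ has a divisor between $2$ and $K$ is a question in NP. By
Thm.~\ref{thm:np}.ii, a multi-phase solver can answer it. Binary search on $K$
then finds the least prime factor of $R$; we divide it out and repeat.

Now suppose that either version reduces to factoring. A nondeterministic
machine can run the reduction in polynomial time: it guesses each requested
factorization and checks it by multiplication and by the polynomial time
primality test of~\cite{AKS}. It can therefore certify that no schedule
exists. An NP-hard problem then lies in co-NP, so NP = co-NP.
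\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

With one phase per node, the factoring hardness of wake-up scheduling comes
down to two links: one makes a period divide $R$, and the other keeps it below
$R$. On general networks this problem is NP-complete, so the equivalence with
factoring announced in~\cite{DGMC} fails unless NP = co-NP.

With several phases, our reduction from factoring is indirect, since it passes
through NP-hardness. We do not know whether a bounded number of nodes suffices
in that case.

\appendix[Proofs]

\subsection{Proof of Thm.~\ref{thm:np}.i}

\begin{IEEEproof}
The periods form a certificate, checked by (\ref{eq:lcm}). It is short,
because $n_i\leq U_i$ at a node with a neighbor, while an isolated node may
use $n_i=L_i$.

We reduce from 3-SAT with three distinct variables in each clause, which is
NP-complete~\cite{GJ}. Let there be $k$ variables. By the prime number
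theorem~\cite{HW}, the number of primes between $y$ and $5y/4$ is asymptotic
to $y/(4\ln y)$. Trial division therefore finds, in polynomial time, an
integer $y=O(k^2)$ and $2k$ distinct primes in this range. As $(5/4)^3<2$, any
product $P$ of three of them satisfies
\begin{equation}\label{eq:range}
y^3\leq P<2y^3.
\end{equation}

Give each variable $v$ its own two primes, $p_v$ for true and $q_v$ for false.
Build the path of Thm.~\ref{thm:main} for $R=p_vq_v$, call its middle node
$v$, and raise $U_v$ to $4y^3$. The constraints (\ref{eq:lcm}) on this path
are unchanged, so the values they allow for $n_v$ are exactly $p_v$ and $q_v$.

For a clause $c$ on variables $u,v,w$, let $m$ be the product of the three
primes of the assignment that falsifies $c$. Add a node $c$ with bounds
$(m+1,2m-1)$, linked to $u$, $v$ and $w$. By (\ref{eq:range}), the instance is
admissible, its bounds are polynomial in $k$, and the smaller delay bound on
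each new link is $2m-1$.

If $n_c>m$, the only positive multiple of $n_c$ that can be below $2m$ is
$n_c$ itself. Hence the constraints involving $c$ say exactly that $m<n_c<2m$
and that $n_u$, $n_v$ and $n_w$ divide $n_c$. Equivalently, $n_c$ is a
multiple of $P=n_un_vn_w$ lying strictly between $m$ and $2m$.
\begin{itemize}
\item If $P=m$, there is no such multiple.
\item If $P>m$, then $P$ is one, by (\ref{eq:range}).
\item If $P<m$, there is one among the $m-1\geq P$ consecutive integers
$m+1,\ldots,2m-1$.
\end{itemize}
So $n_c$ can be chosen if and only if $P\neq m$, that is, if and only if $c$
is satisfied. Clause nodes are not adjacent to each other, so these choices
are independent. A strictly tight schedule thus exists exactly when the
formula is satisfiable.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:np}.ii}

\begin{IEEEproof}
We reduce from graph 3-colorability, which is NP-complete~\cite{GJ}. Colors
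will be positions on a cycle of length $6$, as in circular
coloring~\cite{Vince}. Orient the edges of the given graph arbitrarily. For
each vertex $v$, create nodes $s_v$ and $t_v$, and a node $c_v$ linked to
both. For each arc $e=uv$, create a leaf $\ell_e$, and a node $h_e$ linked to
$s_u$, $t_v$ and $\ell_e$. Assign the admissible bounds
\[
\begin{array}{c|ccccc}
 & s_v & t_v & c_v & h_e & \ell_e\\ \hline
L & 12 & 18 & 9 & 4 & 1\\
U & 12 & 18 & 19 & 19 & 5
\end{array}
\]

{\em From a tight schedule to a coloring.} The gaps between active slots of
$s_v$ are at most $12$ and have average at least $12$. Hence $s_v$ is awake
exactly on a class $a_v+12\Z$. By (\ref{eq:delay}), each of its neighbors is
awake on this whole class. The same holds for $t_v$, with a class $b_v+18\Z$.
These two classes intersect, for otherwise $c_v$ would have duty cycle at
least $1/12+1/18>1/9$. Thus $a_v\equiv b_v\pmod 6$.

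Fix an arc $e=uv$ and shift time so that $a_u=0$. Node $h_e$ is awake on
$12\Z$, and its leaf limits its gaps to $5$. It therefore has at least three
active slots in each block $\{12k,\ldots,12k+11\}$. Being periodic with duty
cycle at most $1/4$, it has exactly three. Their offsets $0<x<z$ in the block
satisfy $x\leq5$, $z\geq7$ and $z-x\leq5$, so $2\leq x\leq5$ and
$7\leq z\leq10$. In particular, $h_e$ sleeps in all slots congruent to $1$,
$6$ or $11$ modulo $12$.

But $h_e$ is awake on $b_v+18\Z$, which contains slots congruent to $b_v$ and
to $b_v+6$ modulo $12$. So $b_v\not\equiv0,\pm1\pmod 6$. Undoing the shift, we
get
\[
a_v-a_u\not\equiv 0,\pm1 \pmod 6 .
\]
Hence $v\mapsto\lfloor (a_v\bmod 6)/2\rfloor$ is a proper 3-coloring.

{\em From a coloring to a tight schedule.} Write the colors as
$a_v\in\{0,2,4\}$. Let $s_v$ wake on $a_v+12\Z$, let $t_v$ wake on $a_v+18\Z$,
and let $c_v$ wake on their union, which has $4$ slots in every $36$. The
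leaves $\ell_e$ are always awake.

For an arc $e=uv$ we have $a_v-a_u\equiv\pm2\pmod 6$. The multiples of $12$
take the values $0,6,12$ modulo $18$. We can thus choose a time origin for
which $s_u$ wakes on $12\Z$ and $t_v$ wakes on $\pm2+18\Z$. With this origin
and the same sign, let $h_e$ wake on
\[
\pm\{0,2,7,12,16,20,24,28,32\}+36\Z .
\]
This set contains both classes, has gaps at most $5$, and gives duty cycle
$9/36=1/4$. All constraints are satisfied.
\end{IEEEproof}

\end{document}
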